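# Which expectile functions are Bernoulli mixtures?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile functions are superpositions of quantile functions of two-point distributions. Expectiles are not comonotonically additive, and they obey no such general principle. We show that the expectile function of many classical distributions with finite mean is nevertheless an exact mixture of expectile functions of centered and rescaled Bernoulli variables or, equivalently, is operator monotone. This holds for every hyperbolically completely monotone density with finite mean, which covers the log-normal, gamma, Fisher, Pareto and inverse Gaussian families and their independent products. It also holds for the Gaussian, beta and logistic distributions, and for the generalized extreme value distributions with finite mean. Among Pearson distributions with finite mean, the only failures are those of type IV, Student included, with fewer than two degrees of freedom. When the representation holds, the whole expectile function can be enclosed between explicit bounds whose relative accuracy does not depend on the distribution. For instance, an exact table at 21 levels gives every centered expectile of level between 0.001 and 0.999 with relative error below $4\times10^{-7}$.

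**Keywords:** Expectiles, Hyperbolically completely monotone densities, Newton flow, Operator monotone functions, Pearson distributions, Rational approximation.

## 1 Introduction

Let $X$ be a random variable whose distribution $\mu$ is nondegenerate and has a finite mean $m$. These two assumptions are in force throughout. Write $F=1-\overline F$ for the distribution function and set

$$\varphi(x)=\mathbb E(X-x)_+,\qquad \psi(x)=\mathbb E(x-X)_+=\varphi(x)+x-m .$$

The expectile $\xi_\tau$ of level $\tau\in(0,1)$, introduced by Newey and Powell (1987) through asymmetric least squares, is the unique solution of

$$\psi(x)=\omega\,\varphi(x),\qquad\text{where }\omega=\frac{\tau}{1-\tau}. \tag{1}$$

Expectiles owe much of their current use to being both coherent and elicitable risk measures when $\tau\ge1/2$ (Bellini et al., 2014; Ziegel, 2016). Their computation was studied systematically by Daouia et al. (2024), who analyzed the Newton-Raphson method for (1) and compiled a catalog of the few distributions for which (1) can be solved. Fixed point iterations are considered in Ha et al. (2025). These algorithms work one level at a time. Outside of the catalog, little is known about the global structure of the function $\tau\mapsto\xi_\tau$ beyond monotonicity, smoothness and tail behavior.

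The simplest expectile function is that of the Bernoulli distribution with parameter $p$:

$$b_\tau(p)=\frac{\tau p}{\ell_\tau(p)},\qquad\text{where } \ell_\tau(p)=\tau p+(1-\tau)(1-p).$$

Centering the Bernoulli variable and dividing it by $p(1-p)$ turns this into $(2\tau-1)/\ell_\tau(p)$. We ask for which $\mu$ there is a probability measure $\rho$ on $(0,1)$ such that

$$\forall\tau\in(0,1),\qquad \xi_\tau=m+\delta\int\frac{2\tau-1}{\ell_\tau(p)}\,\rho(\mathrm dp),\qquad\text{with }\delta=\varphi(m). \tag{2}$$

For quantiles the analogous representation always holds, because $X-m$ is an integral of the comonotonic variables $\mathbb 1_{\{X>x\}}-\overline F(x)$. For expectiles the same decomposition only gives a bound (Delbaen, 2013), and (2) fails for every distribution with three support points. The catalog nonetheless suggests that (2) is common. Written in terms of $\omega$, its formulae for the standard uniform distribution, the Pareto distribution with extreme value index $1/2$, and the Student distributions with 2 and 4 degrees of freedom become

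$$\frac{\sqrt\omega}{1+\sqrt\omega},\qquad 1+\sqrt\omega,\qquad \frac{\omega^{1/2}-\omega^{-1/2}}{\sqrt2},\qquad \omega^{1/4}-\omega^{-1/4}. \tag{3}$$

All four functions are operator monotone, and by Loewner's theorem this property is equivalent to (2).

We show that the phenomenon does not depend on a closed form. We prove (2) for all hyperbolically completely monotone densities, and under a second criterion stated on the quantile function. We then decide (2) for the whole Pearson system. The threshold is at two degrees of freedom, so the Student distribution whose expectiles equal its quantiles (Koenker, 1993) lies exactly on the boundary. Finally, we turn (2) into two-sided bounds for the entire expectile function.

The closest earlier results concern two special functions and were not phrased in terms of expectiles. The Lambert $W$ function (Kalugin et al., 2012) and the generating functions of Fuss-Catalan numbers (Młotkowski, 2010; Liu and Pego, 2016) preserve the upper half-plane. This yields (2) for the exponential and Pareto distributions, see Example 2.2. Those results rest on a particular elementary equation. We know of no earlier general criterion, and of no earlier proof of (2) for the Gaussian, log-normal or general gamma distributions. Local expansions of Gaussian and log-normal expectiles appear in Lakshmanan and Pichler (2023). Power series and contour integrals for quantiles are given by Steinbrecher and Shaw (2008) and Schadner (2026). What (2) adds to formulae of that kind is a positive measure, and positivity is the source of the error bounds.

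Section 2 states the results on the representation (2), and Section 3 applies them to computation. Section 4 discusses limitations and open cases. Proofs are in Appendix A, calculations for the examples in Appendix B, and a summary table in Appendix C.

## 2 Expectile functions as Bernoulli mixtures

Let $\mathbb H$ be the open upper half-plane. For an open interval $I$, let $\mathcal P(I)$ be the set of real functions on $I$ that extend holomorphically to $(\mathbb C\setminus\mathbb R)\cup I$ with nonnegative imaginary part on $\mathbb H$. We use the following form of Loewner's theorem (Bhatia, 1997, Chapter V). The elements of $\mathcal P(I)$ are exactly the operator monotone functions on $I$, and $h\in\mathcal P(0,1)$ if and only if

$$h(\tau)=h(1/2)+\int_{[0,1]}\frac{2\tau-1}{\ell_\tau(p)}\,\sigma(\mathrm dp)=h(1/2)+\int_{[0,1]}\frac{\omega-1}{p\omega+1-p}\,\sigma(\mathrm dp) \tag{4}$$

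for a finite positive measure $\sigma$, which is then unique. In the variable $\omega$, the same formula describes $\mathcal P(0,\infty)$. These classes are stable under sums, composition and pointwise limits, and their nonconstant elements map $\mathbb H$ into $\mathbb H$.

### 2.1 The mixture class: Equivalent definitions

Denote by $\mathcal M$ the set of distributions satisfying (2). Let $N_\tau$ be a geometric random variable on $\{1,2,\ldots\}$ with mean $\max(\omega,1/\omega)$.

**Proposition 2.1.** *The following are equivalent.*

*(i) $\mu\in\mathcal M$.*

*(ii) The function $\tau\mapsto\xi_\tau$ belongs to $\mathcal P(0,1)$.*

*(iii) There are i.i.d. integrable variables $Y_1,Y_2,\ldots$, independent of $N_\tau$ and with a law not depending on $\tau$, such that*

$$\xi_\tau=\mathbb E\max_{i\le N_\tau}Y_i\ \text{ for }\tau\ge1/2,\qquad \xi_\tau=\mathbb E\min_{i\le N_\tau}Y_i\ \text{ for }\tau\le1/2 .$$

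*Moreover, for every $m\in\mathbb R$, $\delta>0$ and probability measure $\rho$ on $(0,1)$, exactly one distribution satisfies (2).*

The class $\mathcal M$ is thus nonparametric. By (ii) it is invariant under affine maps of $X$, since $-X$ has expectile function $-\xi_{1-\tau}$. The next result shows how to read $\rho$ from the behavior of $\mu$ at its mean.

**Proposition 2.2.** *Let $\mu\in\mathcal M$. Then $\varphi$ is real-analytic on the interior of the convex hull of the support of $\mu$. The moments and the free cumulants of $\rho$ are*

$$c_k=\frac{(-1)^k}{\delta\,(k+1)!}\,\frac{\mathrm d^k\varphi^{k+1}}{\mathrm dx^k}(m)\quad(k\ge0),\qquad \kappa_k=\frac{(-1)^k\delta^{k-1}}{k!}\,\frac{\mathrm d^k\varphi}{\mathrm dx^k}(m)\quad(k\ge1).$$

*All odd-order derivatives of $\tau\mapsto\xi_\tau$ are nonnegative, and its Taylor series at $1/2$ converges to it on the whole of $(0,1)$.*

In particular $\rho$ has mean $\overline F(m)$ and variance $\delta F'(m)/2$. We refer to Nica and Speicher (2006) for free cumulants.

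**Example 2.1** (Closed forms)**.** For the four functions in (3), $\rho$ is respectively the semicircle law $\mathrm{Beta}(3/2,3/2)$, the Marchenko-Pastur law $\mathrm{Beta}(1/2,3/2)$, the arcsine law $\mathrm{Beta}(1/2,1/2)$, and the equal mixture of $\mathrm{Beta}(3/4,5/4)$ and $\mathrm{Beta}(5/4,3/4)$. For the uniform distribution, the $Y_i$ have density $(\pi/2)\sin(\pi y)$ on $(0,1)$.

**Example 2.2** (Exponential and Pareto distributions)**.** The unit exponential distribution has $\xi_\tau=1+W((\omega-1)/e)$. For the Pareto distribution with extreme value index $\gamma<1$, the quantity $y=m/\xi_\tau$ solves the Fuss-Catalan equation $y=1+zy^{1/\gamma}$, with $z$ a positive multiple of $1-\omega$. In these two cases (ii) follows from the results cited in the introduction.

### 2.2 Positive random variables: A criterion on the density

**Theorem 2.1.** *Let $\mu$ be a distribution on $(0,\infty)$ with finite mean and a positive differentiable density $f$. If $x\mapsto-xf'(x)/f(x)$ belongs to $\mathcal P(0,\infty)$, then $\mu\in\mathcal M$.*

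The densities satisfying this condition are the hyperbolically completely monotone (HCM) densities. This class is closed under products and ratios of independent variables, and under powers with exponent of absolute value at least 1 (Bondesson, 1992, Chapter 5). Theorem 2.1 applies to all variables so obtained, provided their mean is finite.

The difficulty is that $\psi/\varphi$ may have complex critical points, and these could produce branch points of $\xi$ in $\mathbb H$. The proof follows the continuous Newton flows of $F$ and $\overline F$ in the complex plane. This controls the arguments of $\varphi$ and $\psi$ well enough to keep all critical points off the relevant sheet.

**Example 2.3** (Standard HCM families)**.** The function $-xf'(x)/f(x)$ equals

- $1+(\log x-a)/s^2$ for the log-normal distribution with parameters $a$ and $s$;
- $1-a+bx-c/x$ for the density proportional to $x^{a-1}e^{-bx-c/x}$, which covers the gamma, chi-squared, inverse gamma and inverse Gaussian distributions;
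- $1-\alpha+(\alpha+\beta)x/(1+x)$ for the beta prime density, proportional to $x^{\alpha-1}(1+x)^{-\alpha-\beta}$, which covers the Fisher and Pareto distributions up to an affine map;
- $1-\beta+\beta x^\beta$ for the Weibull distribution with shape $\beta$.

All belong to $\mathcal P(0,\infty)$, the last one when $\beta\le1$.

### 2.3 Explicit quantiles: A criterion on the quantile function

**Theorem 2.2.** *Assume that $\mu$ has a finite mean and that its quantile function $Q$ belongs to $\mathcal P(0,1)$. Let $L=Q$, or alternatively $L=\log Q$ if $Q>0$. If $u\mapsto uL'(u)$ and $u\mapsto(u-1)L'(u)$ both belong to $\mathcal P(0,1)$, then $\mu\in\mathcal M$.*

For $L=Q$, ordinary monotonicity of these two functions says that $F$ and $\overline F$ are log-concave. The hypothesis is the operator version of that property.

**Example 2.4** (Logistic distribution)**.** With $L(u)=Q(u)=\log(u/(1-u))$, the two functions are $1/(1-u)$ and $-1/u$. The logistic distribution is therefore in $\mathcal M$.

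**Example 2.5** (Extreme value, Burr and Dagum distributions)**.** Theorem 2.2 applies to the Gumbel distribution, to the Fréchet distributions with finite mean, and to the Weibull distributions with shape $\beta\ge1$ (see Appendix B). Together with Example 2.3, this places every generalized extreme value distribution with finite mean in $\mathcal M$. The Burr distributions, with $\overline F(x)=(1+x^\alpha)^{-\beta}$, and the Dagum distributions, with $F(x)=(1+x^{-\alpha})^{-\beta}$, are in $\mathcal M$ when $\beta\ge1$ and the mean is finite.

### 2.4 Pearson distributions: A complete classification

Up to an affine map, a Pearson distribution with finite mean is Gaussian, beta, gamma, inverse gamma, beta prime or of type IV (see Afendras and Papadatos, 2015). Type IV distributions have density

$$f(x)\propto(1+x^2)^{-(\nu+1)/2}e^{\lambda\arctan x},\qquad x\in\mathbb R, \tag{5}$$

with $\lambda\in\mathbb R$ and $\nu>1$ degrees of freedom. The case $\lambda=0$ is a rescaled Student distribution.

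**Theorem 2.3.** *A Pearson distribution with finite mean belongs to $\mathcal M$ if and only if it is not of type IV with $\nu<2$. In particular, all Gaussian and beta distributions belong to $\mathcal M$, and the Student distribution with $\nu>1$ degrees of freedom does so if and only if $\nu\ge2$.*

The threshold does not depend on $\lambda$. It is not a moment condition, since Pareto and inverse gamma distributions with finite mean and infinite variance belong to $\mathcal M$.

## 3 Computation of the whole expectile function

Let $D(\tau)=\mathbb E|X-\xi_\tau|$. Equation (1) gives $\xi_\tau=m+(2\tau-1)D(\tau)$. Fix levels $\tau_1,\ldots,\tau_n$ with odds $\omega_1,\ldots,\omega_n$. We define a vector $\boldsymbol a$ and a symmetric matrix $\boldsymbol G(\tau)$ of size $n$ in two situations.

**(a) From a table.** The $\tau_i$ are distinct. With $D_i=D(\tau_i)$ and $p_i=\overline F(\xi_{\tau_i})$, let

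$$a_i=D_i,\qquad G_{ii}(\tau)=D_i\frac{\ell_\tau(p_i)}{\ell_{\tau_i}(p_i)},\qquad G_{ij}(\tau)=\frac{(\tau-\tau_j)D_j-(\tau-\tau_i)D_i}{\tau_i-\tau_j}\quad(i\ne j).$$

**(b) From the mean.** All the $\tau_i$ equal $1/2$. With the $c_k$ of Proposition 2.2, let

$$a_i=\delta c_{i-1},\qquad G_{ij}(\tau)=\delta\{(1-\tau)c_{i+j-2}+(2\tau-1)c_{i+j-1}\}.$$

In both cases, writing $\boldsymbol G^+$ for the Moore-Penrose inverse, set

$$\xi_{\tau,n}=m+(2\tau-1)\,\boldsymbol a^\top\boldsymbol G(\tau)^+\boldsymbol a .$$

For $n=1$, recipe (a) is one step of the Newton-Raphson algorithm of Daouia et al. (2024), started at $\xi_{\tau_1}$. Recipe (b) only needs $\varphi$ and its derivatives at the single point $m$.

**Theorem 3.1.** *Let $\mu\in\mathcal M$. In both cases (a) and (b), for every $\tau\ne1/2$,*

$$0\le\frac{\xi_\tau-\xi_{\tau,n}}{\xi_\tau-m}\le\frac{4\Pi^2}{(1+\Pi^2)^2},\qquad\text{where }\ \Pi=\prod_{j=1}^n\frac{\sqrt\omega-\sqrt{\omega_j}}{\sqrt\omega+\sqrt{\omega_j}} .$$

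Once (2) is known, the proof is the classical argument for rational approximation of Markov functions (see Gonchar and López, 1978; Beckermann and Reichel, 2009). The bound involves no feature of $\mu$. It shows that recipe (b) converges geometrically at every level, and it tells us how long an expectile table has to be.

**Corollary 3.1.** *Let $\mu\in\mathcal M$ and use recipe (a).*

*(i) Let $k,K\ge1$ be integers, and let the $\log\omega_j$ be the $2kK+1$ multiples of $1/k$ in $[-K,K]$. The relative error in Theorem 3.1 is at most $4\times16^{-k}$ whenever $|\log\omega|\le K$.*

*(ii) If the $\log\omega_j$ are the 21 integers in $[-10,10]$, this error is below $4\times10^{-7}$ for $\tau\in[0.001,0.999]$.*

**Example 3.1** (Gaussian distribution)**.** For the standard Gaussian distribution and $z=2\tau-1$, the series

$$\xi_\tau=\sqrt{\frac2\pi}\left(z+\frac{z^3}{\pi}+\frac{11z^5}{6\pi^2}+\cdots\right)$$

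has nonnegative coefficients and converges for all $\tau\in(0,1)$. Recipe (b) with $n=3$ gives

$$\xi_{\tau,3}=\sqrt{\frac2\pi}\;z\;\frac{6\pi-5z^2}{6\pi-11z^2}.$$

At $\tau=3/4$ the bound of Theorem 3.1 is $1/676$. Hence $0.4361<\xi_{3/4}<0.4368$, with no evaluation of the error function.

## 4 Discussion

For the distributions of Theorems 2.1 and 2.2, and for all Pearson distributions with finite mean except those of type IV with $\nu<2$, the expectile function is described by one probability measure on $(0,1)$. The moments of this measure are explicit, and its positivity gives error bounds that hold uniformly over the class.

Theorems 2.1 and 2.2 are sufficient conditions only. Among the families in Table 2 of Daouia et al. (2024), we have not settled the Hall-Weiss family, nor the Burr and Dagum families with $\beta<1$. It would also be useful to know whether sums of independent gamma variables with different scales belong to $\mathcal M$. The bounds of Section 3 assume exact inputs and exact arithmetic. The matrix $\boldsymbol G(\tau)$ can be ill-conditioned, and we have not studied rounding errors.

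## Appendix A Proofs

We shall use the following closure property. Suppose that $\mu_n\in\mathcal M$ and that the associated functions $\varphi_n,\psi_n$ converge pointwise to $\varphi,\psi$. Since $\psi-\omega\varphi$ is strictly increasing, the expectiles converge. Then $\mu\in\mathcal M$ by Proposition 2.1(ii).

*Proof of Proposition 2.1.* By (4), (i) implies (ii). Conversely, assume (ii) and let $\sigma$ be as in (4). Equation (1) reads $\xi_\tau-m=(\omega-1)\varphi(\xi_\tau)$, so

$$\varphi(\xi_\tau)=\int\frac{\sigma(\mathrm dp)}{p\omega+1-p}.$$

Letting $\omega\to1$ gives $\sigma([0,1])=\delta$. As $\omega\to\infty$ the right-hand side tends to $\sigma(\{0\})$. The left-hand side tends to $0$: either $\xi_\tau\to\infty$, or $\xi_\tau$ is bounded and $(\xi_\tau-m)/(\omega-1)\to0$. Thus $\sigma(\{0\})=0$. The same argument for $-X$ gives $\sigma(\{1\})=0$, and (i) follows.

The generating function of $N_\tau$ yields $1-\mathbb E(1-p)^{N_\tau}=b_\tau(p)$ for $\tau\ge1/2$, and $\mathbb E\,p^{N_\tau}=b_\tau(p)$ for $\tau\le1/2$. If $Y_1$ has survival function $\overline H$, the extreme in (iii) therefore has survival function $b_\tau(\overline H)$, as in Marshall and Olkin (1997). Its expectation is

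$$\mathbb EY_1+\int_{\mathbb R}\{b_\tau(\overline H(y))-\overline H(y)\}\,\mathrm dy=\mathbb EY_1+\int_{\mathbb R}\frac{2\tau-1}{\ell_\tau(\overline H(y))}\,\overline H(y)(1-\overline H(y))\,\mathrm dy .$$

This has the form (4), so (iii) implies (ii). Under (i), take independent standard uniform variables $U_i$ and put

$$Y_i=m+\delta\int\frac{\mathbb 1_{\{U_i<p\}}-p}{p(1-p)}\,\rho(\mathrm dp).$$

This is a nonincreasing function of $U_i$, and $\mathbb E|Y_i-m|\le2\delta$. The relevant extreme of the $U_i$ has distribution function $b_\tau$, whose density is bounded. Fubini's theorem gives (iii).

For the last assertion, define

$$y(\omega)=\delta\int\frac{\rho(\mathrm dp)}{p\omega+1-p},\qquad x(\omega)=m+(\omega-1)y(\omega). \tag{A1}$$

Then $x'(\omega)=\delta\int(p\omega+1-p)^{-2}\rho(\mathrm dp)>0$. The ratio $-y'/x'$ is the mean of the probability measure proportional to $(p\omega+1-p)^{-2}\rho(\mathrm dp)$. These measures decrease in likelihood ratio order as $\omega$ increases. Hence $y$ is a convex function of $x$ with slopes in $(-1,0)$.

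By dominated convergence, $y\to0$ as $\omega\to\infty$, and $y+x-m=\omega y\to0$ as $\omega\to0$. If needed, extend this function of $x$ by $0$ on the right and by $m-x$ on the left. We obtain a convex function on $\mathbb R$ with asymptotes $m-x$ and $0$, which is the function $\varphi$ of a distribution with mean $m$. By construction $x(\omega)$ solves (1). Uniqueness holds because expectiles determine the distribution. □

*Proof of Proposition 2.2.* The interior of the convex hull of the support is the set where $\varphi>0$ and $\psi>0$, which is the range of $\xi$. On it, (A1) parametrizes the graph of $\varphi$ analytically with $x'>0$, so $\varphi$ is analytic.

With $v=\omega-1$, we have $\xi_\tau=m+v\varphi(\xi_\tau)$ and $\xi_\tau-m=\delta\sum_{k\ge0}(-1)^kc_kv^{k+1}$. Lagrange's inversion formula gives $c_k$. Let $C(t)=\int(t-p)^{-1}\rho(\mathrm dp)$. At $t=-1/v$ we have $\xi_\tau=m-\delta C(t)$, so the inverse function of $C$ is $y\mapsto\varphi(m-\delta y)/(\delta y)$. By definition of the free cumulants, this inverse is $1/y+\sum_{k\ge1}\kappa_ky^{k-1}$, which gives $\kappa_k$.

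Finally, with $z=2\tau-1$ and $r=1-2p\in(-1,1)$, the integrand in (2) is $2z/(1-rz)$. Its $k$th derivative in $z$ is $2\,k!\,r^{k-1}(1-rz)^{-k-1}$, which is nonnegative for odd $k$. Its power series converges uniformly in $r$ for each $|z|<1$. □

Theorems 2.1 and 2.2 rely on the same covering argument. In Lemmas A.1 and A.2 and in the proofs of these two theorems, $\arg$ is the principal argument. We say that $\Omega\subset\mathbb H$ *borders* a real open interval $J$ if each point of $J$ has a neighborhood whose intersection with $\mathbb H$ lies in $\Omega$. If an open set borders $J$, then so does exactly one of its components.

**Lemma A.1.** *Let $\Omega\subset\mathbb H$ be open and border $J$. Let $F,A,B$ be holomorphic on $\Omega$ and near $J$, with $0<F<1$ and $A,B>0$ on $J$. Assume that on $\Omega$ the functions $A$ and $B$ do not vanish and*

$$\operatorname{Im}F>0,\qquad \arg A\in[0,\pi),\qquad\arg B\in(-\pi,0].$$

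*Put*

$$R=\frac{FA}{(1-F)B},\qquad\Theta=\arg F-\arg(1-F)+\arg A-\arg B,\qquad V=\{z\in\Omega:\Theta(z)<\pi\}.$$

*Suppose that:*

*(a) $R$ maps $J$ onto $(0,\infty)$ with $R'>0$, and in $\Omega$ the derivative $R'$ vanishes only where $A+B$ does;*

*(b) every sequence $(z_n)$ in $V$ such that $R(z_n)$ converges in $\mathbb H$ has a limit point in $V$.*

*Then the inverse of $R|_J$ belongs to $\mathcal P(0,\infty)$.*

*Proof.* The four terms of $\Theta$ are nonnegative, the first is positive, and $\Theta$ is a continuous argument of $R$. Hence $R(V)\subset\mathbb H$. On $V$ we have $0\le\arg A-\arg B<\pi$, so $A+B\ne0$ and $R'\ne0$. By (b), $R$ is then a proper local homeomorphism from each component of $V$ to $\mathbb H$. It is therefore a covering, and it is biholomorphic because $\mathbb H$ is simply connected.

Since $\Theta$ tends to $0$ at each point of $J$, one component $V_0$ borders $J$. Near any $\omega>0$, the local holomorphic inverse of $R|_J$ sends points of $\mathbb H$ into $V_0$. It thus agrees there with $(R|_{V_0})^{-1}:\mathbb H\to\mathbb H$. Schwarz reflection completes the proof. □

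Following Bondesson (1992), we first treat densities that are finite products:

$$f(x)=Cx^{\alpha-1}\prod_{j=1}^k(1+d_jx)^{-\gamma_j},\qquad \alpha,d_j,\gamma_j>0,\qquad\beta:=\sum_j\gamma_j-\alpha>0. \tag{A2}$$

The functions $f$ and $F$ extend holomorphically to $\mathbb C\setminus(-\infty,0]$, where $f$ has no zero. Uniformly in $\arg x$, we have $f(x)=\mathrm O(|x|^{\alpha-1})$ at $0$ and $f(x)=\mathrm O(|x|^{-\beta-1})$ at infinity. By Cauchy's theorem, $F(x)=\mathrm O(|x|^\alpha)$ at $0$ and $\overline F(x)=1-F(x)=\mathrm O(|x|^{-\beta})$ at infinity.

Since $F'>0$ on $(0,\infty)$, one component $\Omega$ of $\{x\in\mathbb H:\operatorname{Im}F(x)>0\}$ borders $(0,\infty)$. Set

$$g(x)=xf(x),\qquad M_0=F/g,\qquad M_1=\overline F/g .$$

**Lemma A.2.** *Assume (A2). Then $\operatorname{Im}M_0>0>\operatorname{Im}M_1$ on the closure of $\Omega$ in $\mathbb H$. For each $x\in\Omega$ there are smooth paths $x_0,x_1:[0,\infty)\to\mathbb H$ that start at $x$, have strictly decreasing argument, tend to $0$ and to $\infty$ respectively, and satisfy*

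$$F(x_0(t))=e^{-t}F(x),\qquad\overline F(x_1(t))=e^{-t}\overline F(x).$$

*Proof.* The density of $1/X$ has the form (A2) with $\alpha$ and $\beta$ exchanged. At the point $x/|x|^2$, which has the same argument as $x$, its distribution function and its function $M_0$ are the complex conjugates of $\overline F(x)$ and $M_1(x)$. It is therefore enough to prove the assertions on $M=M_0$ and $x_0$.

Consider the Newton flow $\dot x=-F(x)/f(x)=-xM(x)$ on $\mathbb C\setminus(-\infty,0]$. Along a trajectory,

$$F(x(t))=e^{-t}F(x(0))\qquad\text{and}\qquad\frac{\mathrm d}{\mathrm dt}\arg x=-\operatorname{Im}M .$$

The positive half-line is invariant, and its points flow to $0$. A trajectory starting in $\mathbb H$ thus stays in $\mathbb H$ as long as it is defined.

*Step 1: A sign rule.* The function

$$s(x)=-\frac{xg'(x)}{g(x)}=-\alpha+\sum_j\frac{\gamma_jd_jx}{1+d_jx}$$

has positive imaginary part on $\mathbb H$. We have $xM'=1+sM$, hence $\dot M=-M-sM^2$. Take a trajectory in $\mathbb H$ on which $F\ne0$. At any time when $M$ is real,

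$$\frac{\mathrm d}{\mathrm dt}\operatorname{Im}M=-M^2\operatorname{Im}s<0 .$$

Consequently, if $\operatorname{Im}M\le0$ at some time, then $\operatorname{Im}M<0$ at all later times.

*Step 2: Behavior near the origin.* Write

$$M(x)=\int_0^1r^{\alpha-1}\prod_j\left(\frac{1+d_jx}{1+d_jrx}\right)^{\gamma_j}\mathrm dr .$$

For $x\in\mathbb H$ and $0<r<1$, the $j$th fraction has argument between $0$ and $\arg(1+d_jx)$, both excluded. Moreover $M(x)\to1/\alpha$ as $x\to0$. For small $\varepsilon$ we thus have $\operatorname{Im}M>0$ and $\operatorname{Re}M>1/(2\alpha)$ on $\Delta=\{x\in\mathbb H:|x|<\varepsilon\}$, and $M$ is bounded there. A trajectory entering $\Delta$ stays in $\Delta$ for all later times and tends to $0$.

Let $\mathcal B$ be the set of points of $\mathbb H$ whose trajectory enters $\Delta$. By continuous dependence on the initial point, $\mathcal B$ is open and borders $(0,\infty)$. By Step 1, $\operatorname{Im}M>0$ on $\mathcal B$.

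*Step 3: Limit points of $\mathcal B$.* Let $z\in\mathbb H$ lie in the closure of $\mathcal B$. A zero of $F$ in $\mathbb H$ is an attracting equilibrium, since the vector field has derivative $-1$ there. Its basin is open and disjoint from $\mathcal B$, so it does not contain $z$. In particular $F(z)\ne0$. By continuous dependence, $\operatorname{Im}M\ge0$ along the forward trajectory of $z$. Step 1 then forces $\operatorname{Im}M(z)>0$.

Suppose in addition that $z\in\Omega$. Its trajectory stays in the sector $\{0\le\arg x\le\arg z\}\cup\{0,\infty\}$. This sector is compact in the Riemann sphere, and $F$ is continuous on it, with $F(0)=0$ and $F(\infty)=1$. Since $F(x(t))=e^{-t}F(z)$ with $F(z)\in\mathbb H$, the trajectory stays away from $0$ and $\infty$ on bounded time intervals. It is therefore defined for all $t\ge0$.

Each of its limit points as $t\to\infty$ is a zero of $F$ in the sector. Zeros in $\mathbb H$ have been excluded, and there is none in $(0,\infty]$. So the trajectory tends to $0$, and $z\in\mathcal B$.

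The set $\mathcal B\cap\Omega$ is thus nonempty, open and closed in $\Omega$. Hence $\Omega\subset\mathcal B$, and the assertions on $M_0$ and $x_0$ follow from Steps 2 and 3. □

*Proof of Theorem 2.1.* Assume first (A2) with $\beta>1$. The functions $\varphi$ and $\psi$ extend to $\mathbb C\setminus(-\infty,0]$, with $\psi'=F$, $\varphi'=-\overline F$ and $\psi-\varphi=x-m$. Uniformly in $\arg x$, $\psi\to0$ at $0$, while $\varphi\to0$ and $x\overline F(x)\to0$ at infinity.

Put $A=\psi/(xF)$ and $B=\varphi/(x\overline F)$. For $x\in\Omega$, compute $\psi(x)=\int_0^x(x-v)\,\mathrm dF(v)$ and $\varphi(x)=\int_x^\infty(v-x)\,\mathrm dF(v)$ along the paths of Lemma A.2. This gives

$$A(x)=\int_0^\infty\left(1-\frac{x_0(t)}x\right)e^{-t}\,\mathrm dt,\qquad B(x)=\int_0^\infty\left(\frac{x_1(t)}x-1\right)e^{-t}\,\mathrm dt .$$

For $t>0$, both $x_0(t)/x$ and $x_1(t)/x$ have argument in $(-\pi,0)$. Hence $\operatorname{Im}A>0>\operatorname{Im}B$ on $\Omega$.

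We apply Lemma A.1 with $J=(0,\infty)$. Here $R=\psi/\varphi$ and

$$R'=\frac{F\varphi+\overline F\psi}{\varphi^2}=\frac{xF\overline F\,(A+B)}{\varphi^2},$$

so (a) holds. For (b), let $z_n\in V$ satisfy $R(z_n)\to w\in\mathbb H$. Then $\Theta(z_n)\to\arg w<\pi$. We may assume that $z_n\to z\in\mathbb H\cup\mathbb R\cup\{\infty\}$.

- If $z\in[0,\infty]$, then $R(z_n)$ tends to $0$, to a positive number or to $\infty$. This is impossible.
- If $z<0$, then $\psi/x=(1-m/x)R/(R-1)$ tends along $(z_n)$ to $(1-m/z)w/(w-1)$, whose imaginary part is negative. But $\psi/x=FA$ has argument in $(0,\pi)$ on $V$. This is impossible too.
- If $z\in\mathbb H$, Lemma A.2 gives $\operatorname{Im}(F/g)(z)>0>\operatorname{Im}((1-F)/g)(z)$, so $F(z)\notin[0,1]$. If $F(z)$ were real, $\arg F(z_n)-\arg(1-F(z_n))$ would tend to $\pi$, contradicting $\arg w<\pi$. Hence $\operatorname{Im}F(z)>0$, so $z\in\Omega$ and $\Theta(z)=\arg w$. Thus $z\in V$.

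By (1), the inverse of $R|_J$ is $\omega\mapsto\xi_\tau$. Lemma A.1 and Proposition 2.1 give $\mu\in\mathcal M$.

In the general case, $s=-xg'/g$ belongs to $\mathcal P(0,\infty)$. Represent it by (4) in the variable $\omega=x$. Replace $\sigma$ by finitely supported measures on $(0,1)$ that converge weakly to $\sigma$ on $[0,1]$. We obtain nondecreasing functions $s_n$ converging to $s$ locally uniformly. Set

$$g_n(x)=g(1)\exp\left(-\int_1^xs_n(v)\frac{\mathrm dv}v\right).$$

The identity

$$\frac{x-1}{px+1-p}=-\frac1{1-p}+\frac1{p(1-p)}\,\frac{d\,x}{1+d\,x},\qquad d=\frac p{1-p},$$

shows that $g_n(x)/x$ is a product as in (A2), with $\alpha=-s_n(0)$ and $\beta=s_n(\infty)$.

The function $s$ takes a negative value, since otherwise $g$ would be nonincreasing and $f$ would not be integrable at $0$. It also takes a value above $1$, since otherwise $xg(x)$ would be nondecreasing and the mean would be infinite. By monotonicity of $s_n$, there are $\varepsilon,C>0$ such that, for large $n$, we have $\alpha>0$, $\beta>1$ and $g_n(x)\le C\min(x^\varepsilon,x^{-1-\varepsilon})$.

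By dominated convergence, the densities $f_n$ proportional to $g_n(x)/x$ satisfy $\int_0^\infty(1+x)|f_n(x)-f(x)|\,\mathrm dx\to0$. The closure property ends the proof. □

*Proof of Theorem 2.2.* For $\eta<\pi$, let $U_\eta=\{u\ne0,1:|\arg(u/(1-u))|\le\eta\}$. This set is bounded, and its closure meets the real line in $[0,1]$. With each point $u$, it contains the open segments joining $u$ to $0$ and to $1$.

For $u\in U_\eta$ with $|u|\le1/4$,

$$|\ell_u(p)|\ge\cos(\eta/2)\{|u|p+|1-u|(1-p)\}\ge\cos(\eta/2)\,\ell_{|u|}(p).$$

The representation (4) of $Q$ then gives $|Q(u)|\le C_\eta(1+|Q(|u|)|)$. A symmetric bound holds near $1$. Since $Q$ is integrable on $(0,1)$, the functions

$$\Psi(u)=u\int_0^1\{Q(u)-Q(ru)\}\,\mathrm dr,\qquad\Phi(u)=(1-u)\int_0^1\{Q(1+r(u-1))-Q(u)\}\,\mathrm dr$$

are holomorphic on $(\mathbb C\setminus\mathbb R)\cup(0,1)$. They extend $\psi\circ Q$ and $\varphi\circ Q$, so that $\Psi-\Phi=Q-m$, $\Psi'=uQ'$ and $\Phi'=-(1-u)Q'$.

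As $Q$ is monotone and integrable, $rQ(r)\to0$ when $r\downarrow0$. The bound above thus shows that $\Psi(u)\to0$ as $u\to0$ in $U_\eta$. On the slit disc $\{0<|u|<1/4,\ |\arg u|<\pi\}$, the function $Q$ omits the half-line $[Q(1/4),\infty)$. Lindelöf's theorem on angular limits shows that, in the Riemann sphere, $Q(u)$ tends to $Q(0+)\ne m$ as $u\to0$ in $U_\eta$. Hence $R=\Psi/\Phi$ tends to $0$. In the same way, $R\to\infty$ as $u\to1$ in $U_\eta$.

Let $j=0$ if $L=Q$ and $j=1$ if $L=\log Q$. Put $A=\Psi/(uQ^j)$ and $B=\Phi/((1-u)Q^j)$. For $u\in\mathbb H$, the hypotheses on $L'$ say that $\operatorname{Im}L(ru)$ and $\operatorname{Im}L(1+r(u-1))$ are nondecreasing in $r>0$. Here $\operatorname{Im}L$ is either $\operatorname{Im}Q$ or $\arg Q\in(0,\pi)$. In both cases the integrals above give $\operatorname{Im}A\ge0\ge\operatorname{Im}B$ on $\mathbb H$. By the open mapping theorem, each of $A$ and $B$ is either a positive constant or nowhere real on $\mathbb H$.

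We apply Lemma A.1 with $\Omega=\mathbb H$, $J=(0,1)$ and $F(u)=u$. We have

$$R'=u(1-u)Q^jQ'(A+B)/\Phi^2 .$$

The function $uL'$ belongs to $\mathcal P(0,1)$ and is positive on $(0,1)$, so it has no zero in $\mathbb H$. Neither has $Q'$, and (a) holds.

If $u_n\in V$ and $R(u_n)\to w\in\mathbb H$, then $u_n\in U_\eta$ for some $\eta<\pi$, because $\arg(u/(1-u))\le\Theta(u)$. A limit point of $(u_n)$ cannot lie in $[0,1]$, where $R$ has limits in $[0,\infty]$. It therefore lies in $\mathbb H$, and hence in $V$. This is (b).

The inverse of $R|_J$ thus belongs to $\mathcal P(0,\infty)$. So does its composition with $Q$, which is $\omega\mapsto\xi_\tau$. □

*Proof of Theorem 2.3.* The gamma, inverse gamma and beta prime distributions are covered by Theorem 2.1. The Gaussian case follows from the closure property and the central limit theorem for standardized gamma variables, which are uniformly integrable.

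Let $X$ be $\mathrm{Beta}(\alpha,\beta)$, and put $Z_0=X/(1-X)$ and $z=x/(1-x)$. Then $x-X=(z-Z_0)/\{(1+z)(1+Z_0)\}$. Weighting the law of $Z_0$ by $1/(1+Z_0)$ gives the beta prime law with parameters $(\alpha,\beta+1)$, which has a finite mean. If $\zeta_\tau$ is the expectile of that law, (1) yields $\xi_\tau=\zeta_\tau/(1+\zeta_\tau)$. This belongs to $\mathcal P(0,1)$ by composition.

It remains to treat (5). Here $m=\lambda/(\nu-1)$, and

$$\varphi(x)+(x-m)\overline F(x)=\frac{(1+x^2)f(x)}{\nu-1},$$

since both sides have derivative $(m-x)f(x)$ and vanish at $+\infty$. Put $\theta_0=\arctan m$ and $T(\theta)=\varphi(\tan\theta)/(m-\tan\theta)$ for $|\theta|<\pi/2$. Then, for some $C>0$,

$$T'(\theta)=C\,\frac{\cos^{\nu-1}(\theta)\,e^{\lambda\theta}}{\sin^2(\theta-\theta_0)},\qquad T(-\pi/2)=1,\qquad T(\pi/2)=0 .$$

Equation (1) says that $\arctan\xi_\tau$ is the only solution in $(-\pi/2,\pi/2)$ of $T(\theta)=t$, where $t=(1-\tau)/(1-2\tau)$. The Möbius map $\tau\mapsto t$ preserves $\mathbb H$ and sends $(0,1)$ onto the arc $\Gamma=(\mathbb R\cup\{\infty\})\setminus[0,1]$.

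The function $T$ extends holomorphically to $\mathbb H$, and continuously to the real line except for simple poles at $\theta_0+\pi\mathbb Z$. Writing $\cos\theta=e^{-i\theta}(1+e^{2i\theta})/2$, we find $T'(\theta+\pi)=\Lambda T'(\theta)$ and then

$$T(\theta+\pi)=\Lambda(T(\theta)-1),\qquad\text{with }\Lambda=e^{\pi\lambda-i\pi(\nu-1)}. \tag{A3}$$

*The case $1<\nu<2$.* Near $\pi/2$ we can write $T=-h^\nu$, where $h$ is holomorphic, real on the real line, and satisfies $h(\pi/2)=0$ and $h'(\pi/2)<0$. The power is computed with $\arg h\in[-\pi,0]$ on the closed upper half-plane. For small $r>0$ and $a\in\mathbb R$, define

$$k(r,a)=\tan h^{-1}\big(r^{1/\nu}e^{i(a-\pi)/\nu}\big),$$

which is a holomorphic function of $\log r+ia$.

Suppose that $\mu\in\mathcal M$. Then $\chi(t)=\xi_\tau$ extends holomorphically to the complement of $[0,1]$ in the Riemann sphere. Real values of $\theta$ just below $\pi/2$ give $\chi(re^{ia})=k(r,a)$ for $a=\pi$. By analytic continuation this holds for $0<a\le\pi$.

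By (A3), real values of $\theta$ just above $-\pi/2$ give $\chi(1+re^{ia}/\Lambda)=k(r,a)$ for $a=(1-\nu)\pi$. By analytic continuation this holds for $(1-\nu)\pi\le a<(2-\nu)\pi$.

Since $\nu<2$, the two ranges overlap. Thus $\chi(t)=\chi(1+t/\Lambda)$ on the sector $0<\arg t<(2-\nu)\pi$, first for small $|t|$ and then everywhere by the identity theorem. As $t\to\infty$ we have $\chi(t)-m\sim-\delta/t$, which forces $\Lambda=1$. But $\Lambda$ is not real, so $\mu\notin\mathcal M$.

*The case $\nu>2$.* We build a Riemann surface that contains a whole half-plane of values of $t$, and then identify it with the domain of $T$. The method is the classical attachment of half-planes to the sides of a polygon (Klein, 1933). Let

$$S(\zeta)=c\int_\zeta^{\pi/2}\cos^{\nu-3}(v)\,e^{\lambda v}\,\mathrm dv,$$

with $c>0$ chosen so that $S(-\pi/2)=1$. Because $\nu>2$, $S$ is continuous on $\mathbb H\cup\mathbb R$. It is locally injective on $\mathbb H$ and satisfies (A3), with the same $\Lambda$. It maps $[-\pi/2,\pi/2]$ decreasingly onto $[0,1]$, and it sends points just above the interior of this segment to points just below $(0,1)$.

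For each $j\in\mathbb Z$, take a copy $P_j$ of $\mathbb H\cup\mathbb R\cup\{\infty\}$. Attach it to the closed upper $\zeta$-half-plane by identifying $\zeta+j\pi$ with $S(\zeta)\in P_j$, for $\zeta\in[-\pi/2,\pi/2]$. Call the resulting surface $\Sigma$. It has a shift $\mathsf s$, which acts by $\zeta\mapsto\zeta+\pi$ and sends $P_j$ identically to $P_{j+1}$. Extend $S$ to $\Sigma$ by letting it be the identity on $P_0$ and requiring $S\circ\mathsf s=\Lambda(S-1)$.

The function $S$ is a local coordinate across each open seam. Three corners meet at the vertex $\zeta=\pi/2$: that of $P_0$ at $0$, that of the $\zeta$-half-plane, and that of $P_1$ at $1$. On them, a continuous argument of $-S$ runs respectively over

$$[-\pi,0],\qquad[-(\nu-1)\pi,-\pi],\qquad[-\nu\pi,-(\nu-1)\pi].$$

Hence $(-S)^{1/\nu}$ is a local coordinate onto a half-disc. This makes $\Sigma$ a bordered Riemann surface, whose border consists of the vertices and the copies of $\Gamma$.

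Complete the quotient $\Sigma/\langle\mathsf s\rangle$ with the point $e^{2i\zeta}=0$. The result is a closed disc with a crescent attached around it, so it is a compact bordered Riemann surface homeomorphic to a closed disc. By the uniformization theorem it is conformally the closed unit disc. We may send the added point to $0$ and the vertex to $-1$.

Lifting through $\theta\mapsto e^{2i\theta}$ identifies $\Sigma$ with $\mathbb H\cup\mathbb R$. The shift becomes $\theta\mapsto\theta+\pi$, and we choose the lift so that the arc $\Gamma$ of $P_0$ becomes $(-\pi/2,\pi/2)$. Let $\widetilde T(\theta)$ denote $S$ in this coordinate. It satisfies (A3), with $\widetilde T(-\pi/2)=1$ and $\widetilde T(\pi/2)=0$. It has one simple pole $\theta_1$ in $(-\pi/2,\pi/2)$.

The function $\widetilde T''/\widetilde T'$ is $\pi$-periodic, holomorphic on $\mathbb H$, and real on the real line. It is bounded as $\operatorname{Im}\theta\to\infty$. Indeed, $\zeta-\theta$ is there a holomorphic function of $e^{2i\theta}$ near $0$, and $S''/S'=\lambda-(\nu-3)\tan\zeta$.

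By reflection, $\widetilde T''/\widetilde T'$ is meromorphic on $\mathbb C$. Modulo $\pi$ its only poles are simple ones at $\pi/2$ and $\theta_1$, with residues $\nu-1$ and $-2$. Liouville's theorem gives a real constant $\lambda_1$ such that

$$\frac{\widetilde T''}{\widetilde T'}=\lambda_1-(\nu-1)\tan\theta-2\cot(\theta-\theta_1),\qquad\text{that is,}\qquad\widetilde T'(\theta)\propto\frac{\cos^{\nu-1}(\theta)\,e^{\lambda_1\theta}}{\sin^2(\theta-\theta_1)} .$$

Comparing with (A3) gives $e^{\pi\lambda_1}=|\Lambda|$, so $\lambda_1=\lambda$. The residue of the derivative $\widetilde T'$ at $\theta_1$ must vanish. This gives $(\nu-1)\tan\theta_1=\lambda$, so $\theta_1=\theta_0$. The values at $\pm\pi/2$ then show that $\widetilde T=T$.

The inclusion of $P_0$ in $\Sigma$ now defines a holomorphic map $\vartheta:\mathbb H\to\mathbb H$ with $T(\vartheta(t))=t$. It extends continuously to $\Gamma$ with values in $(-\pi/2,\pi/2)$, so it equals $\arctan\xi_\tau$ there. Since $\tan$ maps $\mathbb H$ into $\mathbb H$, Schwarz reflection shows that $\tau\mapsto\xi_\tau$ belongs to $\mathcal P(0,1)$.

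*The case $\nu=2$* follows from the closure property on letting $\nu\downarrow2$. □

*Proof of Theorem 3.1.* By (2), $D(\tau)=\delta\int\ell_\tau^{-1}\,\mathrm d\rho$. Work in $L^2(\delta\ell_\tau\,\mathrm d\rho)$, where $\|1/\ell_\tau\|^2=D(\tau)$. Let $v_i=1/\ell_{\tau_i}$ in case (a), and $v_i(p)=p^{i-1}$ in case (b). In both cases the $v_i$ span the space $\mathcal V$ of functions $P/\prod_j\ell_{\tau_j}$, where $P$ is a polynomial of degree at most $n-1$. Moreover $a_i=\langle v_i,1/\ell_\tau\rangle$.

The matrix $\boldsymbol G(\tau)$ is the Gram matrix of the $v_i$. This is immediate in case (b). In case (a), the off-diagonal entries follow from

$$(\tau_i-\tau_j)\ell_\tau=(\tau-\tau_j)\ell_{\tau_i}-(\tau-\tau_i)\ell_{\tau_j}.$$

For the diagonal, the calculation after (A1) shows that $p_i=-\varphi'(\xi_{\tau_i})$ is the mean of the probability measure proportional to $\ell_{\tau_i}^{-2}\rho$. Since $\ell_\tau$ is affine in $p$, we get $\|v_i\|^2/D_i=\ell_\tau(p_i)/\ell_{\tau_i}(p_i)$.

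It follows that $\boldsymbol a^\top\boldsymbol G(\tau)^+\boldsymbol a$ is the squared norm of the projection of $1/\ell_\tau$ on $\mathcal V$. Therefore

$$\frac{\xi_\tau-\xi_{\tau,n}}{\xi_\tau-m}=\frac1{D(\tau)}\min_{v\in\mathcal V}\ \delta\int\frac{(1-\ell_\tau v)^2}{\ell_\tau}\,\mathrm d\rho. \tag{A4}$$

This is nonnegative, and it vanishes if $\tau$ is one of the $\tau_j$. Otherwise, put $w^2=1-1/p$ and

$$E(p)=\frac12\left(\prod_j\frac{w-\sqrt{\omega_j}}{w+\sqrt{\omega_j}}+\prod_j\frac{w+\sqrt{\omega_j}}{w-\sqrt{\omega_j}}\right).$$

This expression is even in $w$, and $w^2-\omega_j=-\ell_{\tau_j}(p)/\{p(1-\tau_j)\}$. Hence $E=P/\prod_j\ell_{\tau_j}$ for a real polynomial $P$ of degree at most $n$.

For $p\in(0,1)$, $w$ is purely imaginary, so $|E(p)|\le1$. At the zero $p_*$ of $\ell_\tau$ we have $w^2=\omega$, so $E(p_*)=(\Pi+1/\Pi)/2$. The function $1-E/E(p_*)$ vanishes at $p_*$, so it equals $\ell_\tau v$ for some $v\in\mathcal V$. With this choice of $v$, (A4) is at most $E(p_*)^{-2}=4\Pi^2/(1+\Pi^2)^2$. □

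*Proof of Corollary 3.1.* The error is at most $4\Pi^2$, and $|\Pi|=\prod_j\tanh(|\log\omega-\log\omega_j|/4)$. In (i), at least $k$ of the $\log\omega_j$ are within distance $1$ of $\log\omega$, so $|\Pi|\le4^{-k}$.

In (ii), $\log\omega\in[j,j+1]$ for an integer $j$ with $-7\le j\le6$. Pair the nodes $j-i$ and $j+1+i$ for $0\le i\le3$. Concavity of $\log\tanh$ gives

$$|\Pi|\le\prod_{i=0}^3\tanh^2\left(\frac{2i+1}8\right)<3.1\times10^{-4},$$

and so $4\Pi^2<4\times10^{-7}$. □

## Appendix B Calculations for the examples

**Closed forms (Example 2.1).** With $t=1/(1-\omega)$, (2) reads $\xi_\tau-m=\delta\int(p-t)^{-1}\rho(\mathrm dp)$. By Stieltjes inversion, $\rho$ has density $\operatorname{Im}\xi/(\pi\delta)$, where $\xi$ is evaluated at $\omega=-r+i0$ with $r=(1-p)/p$. For the functions in (3), this imaginary part is proportional to $\sqrt r/(1+r)$, $\sqrt r$, $r^{1/2}+r^{-1/2}$ and $r^{1/4}+r^{-1/4}$. These are the stated densities. In the uniform case, the construction in the proof of Proposition 2.1 gives $Y_i=(2/\pi)\arccos\sqrt{U_i}$.

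**Gumbel, Fréchet and Weibull distributions (Example 2.5).** The Gumbel quantile function $L(u)=-\log(-\log u)$ belongs to $\mathcal P(0,1)$, and so do

$$uL'(u)=-\frac1{\log u}\qquad\text{and}\qquad(u-1)L'(u)=-\int_0^1u^{-s}\,\mathrm ds .$$

The Fréchet quantile function $Q(u)=(-1/\log u)^{1/\alpha}$ belongs to $\mathcal P(0,1)$ for $\alpha>1$, and $\log Q=L/\alpha$. The Weibull quantile function $Q(u)=(-\log(1-u))^{1/\beta}$ belongs to $\mathcal P(0,1)$ for $\beta\ge1$, and $\log Q(u)=-L(1-u)/\beta$. Replacing $L(u)$ by $-L(1-u)$ exchanges the two conditions on $L'$, so Theorem 2.2 applies in all three cases.

**Burr and Dagum distributions (Example 2.5).** For the Burr distribution with $\alpha\le1$, Theorem 2.1 applies because

$$-\frac{xf'(x)}{f(x)}=1-\alpha+\alpha(\beta+1)\frac{x^\alpha}{1+x^\alpha}.$$

Let now $\alpha\ge1$ and $c=1/\beta\le1$, and put $v=1/(1-u)$. Then $Q=(v^c-1)^{1/\alpha}$ belongs to $\mathcal P(0,1)$. With $L=\log Q$,

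$$(u-1)L'(u)=-\frac c\alpha\left(1+\frac1{v^c-1}\right),\qquad uL'(u)=\frac c\alpha\left(v-1+\frac{v-1}{v^c-1}\right).$$

The first function belongs to $\mathcal P(0,1)$ by composition. So does the second: this is clear for $c=1$, and for $c<1$ the function

$$\frac{v^c-1}{v-1}=\frac{\sin\pi c}\pi\int_0^\infty\frac{s^c\,\mathrm ds}{(s+v)(s+1)}$$

maps $\mathbb H$ into the lower half-plane. The Dagum quantile function is $1/Q(1-u)$. It belongs to $\mathcal P(0,1)$ and has logarithm $-L(1-u)$, so Theorem 2.2 applies to it as well.

**Gaussian distribution (Example 3.1).** Here $\mathbb E|X-x|=\sqrt{2/\pi}\,(1+x^2/2-x^4/24+\cdots)$. Solving $\xi=z\,\mathbb E|X-\xi|$ gives the stated series. Under $\rho$, the variable $1-2p$ is thus symmetric, with second moment $1/\pi$ and fourth moment $11/(6\pi^2)$.

Recipe (b) amounts to evaluating (2) by the $n$-point Gauss quadrature rule of $\rho$. For $n=3$, in the variable $1-2p$, this rule puts weight $5/11$ at $0$ and weight $3/11$ at each of $\pm\sqrt{11/(6\pi)}$. This gives $\xi_{\tau,3}$. At $\tau=3/4$ we have $\xi_{\tau,3}=0.43611\ldots$ and $\Pi=(2-\sqrt3)^3$, so that $(\Pi+1/\Pi)/2=26$.

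## Appendix C Summary of the distributions considered

The mean is assumed finite in every row.

| Distribution | Representation (2) | Source |
|---|---|---|
| Two-point | Yes | Definition |
| Discrete with three or more atoms, triangular, Laplace | No | Proposition 2.2 |
| Gamma, chi-squared, inverse gamma, inverse Gaussian | Yes | Theorem 2.1 |
| Log-normal, Fisher, Pareto | Yes | Theorem 2.1 |
| Logistic, Gumbel, Fréchet | Yes | Theorem 2.2 |
| Weibull | Yes | Theorems 2.1 and 2.2 |
| Burr and Dagum with $\beta\ge1$ | Yes | Theorems 2.1 and 2.2 |
| Gaussian, beta | Yes | Theorem 2.3 |
| Student, Pearson type IV | If and only if $\nu\ge2$ | Theorem 2.3 |
| Hall-Weiss; Burr and Dagum with $\beta<1$ | Not settled in general | |

Table C1: Distributions whose expectile function is, or is not, a Bernoulli mixture.
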